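# NON-AUTONOMOUS STOCHASTIC SEARCH IS MINIMAX OPTIMAL ON CLASSES OF FUNCTIONS GIVEN BY THE SIZE OF THEIR SUBLEVEL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** One of the simplest algorithms of the form $x_{t+1}=T_t(x_t,y_t)$ keeps a single point, perturbs it by uniform noise whose radius at each step is fixed in advance, and accepts only improvements. We consider classes of continuous functions on $[0,1]^d$ defined by upper bounds on the diameters of sublevel sets of given volumes, where each nontrivial bound exceeds the least possible one by at least a fixed factor. On every such class, a search of this kind matches the worst-case guarantees of any randomized black-box algorithm, up to a factor depending only on $d$. This gives necessary and sufficient conditions for a speed of convergence to be attainable, and an entropy formula for the complexity of the class. For functions whose sublevel sets have volume comparable to the $d$-th power of their diameter, the optimal almost sure rate is $\exp(-\Theta(t/\ln t))$. One schedule attains it on all of them, and every algorithm is at least this slow on one of them.

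*Key words and phrases.* Global optimization, non-autonomous search, convergence rate, black-box complexity, lower bounds.

## 1. Introduction

Let $f\colon A\to\mathbb R$ be a continuous function which we can only evaluate, and whose global minimum we want to find. Tarłowski [**10**] studied algorithms of the form

$$x_{t+1}=T_t(x_t,y_t), \tag{1.1}$$

where the $y_t$ are independent, and both the method $T_t$ and the law of $y_t$ may change with time. Under compactness and continuity assumptions, he proved convergence when no step increases the mean value of $f$ and certain recurring blocks of steps decrease it. Populations, stored best points and self-adapted parameters are covered there by enlarging the state space.

These conditions are only sufficient, and they give no rate. Two questions remain. Which speeds of convergence can be guaranteed? And what is gained by the enlarged state, compared with a single point and a time-dependent law of $y_t$?

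Exponential convergence is known under additional structure. Evolution strategies with an adapted step size achieve it on smooth strongly convex functions and, locally, near regular minima, see [**7, 5**]. Under a local smoothness assumption, in the most favourable case, partition methods achieve the error $e^{-ct}$ when the smoothness is known, and $e^{-c\sqrt t}$ or $e^{-ct/\ln t}$ when it is not, see [**8, 1**]. On the other hand, large families of Markov searches cannot converge exponentially [**11**].

The work closest to ours is that of Nekrutkin and Tikhomirov [**9, 13**], see also [**15**]. They describe $f$ by the fraction of a ball around the minimizer which a sublevel set fills, and call $f$ nondegenerate if this fraction stays away from zero. For such functions they reach accuracy $\varepsilon$ in $O(\ln^2\varepsilon)$ steps of a homogeneous search, and in $O(|\ln\varepsilon|\ln|\ln\varepsilon|)$ steps of a time-dependent one. The lower bounds known to us in this setting concern restricted families of algorithms. Symmetric Markov searches need order $|\ln\varepsilon|$ steps [**12**], and in a related one-dimensional model a fixed step distribution needs order $\ln^2\varepsilon$ steps [**3**].

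We answer both questions, in the worst-case sense, for classes of functions described by the volumes and diameters of their sublevel sets. Our lower bounds hold for all algorithms which use exact function values, with unlimited memory and computation. They show that on these classes, one point, comparisons and a predetermined sequence of step sizes do as well as anything else, up to a factor depending on the dimension. In particular, $|\ln\varepsilon|\ln|\ln\varepsilon|$ is the true complexity of nondegenerate problems. For the class with no restriction on the diameters, we recover the optimality of pure random search, familiar from the no free lunch theorems [**14**].

The upper bounds use the idea of shrinking the step in stages, which we take from the work of Nekrutkin and Tikhomirov. The new part is the converse. It rests on a random function in which a better branch may be hidden at every scale, while a wrong branch looks exactly like the right one. The argument which switches on one hidden branch is akin to lower bounds for noisy decision trees [**4**]. An entropy term similar to ours occurs in best arm identification [**2**].

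Section 2 defines the search and states Theorems 1–4. Section 3 constructs the random function. In Section 4 we use it to extract a schedule from an arbitrary algorithm. Section 5 completes the proofs.

## 2. The algorithm and the main results

Let $A=[0,1]^d$, with the maximum norm $|\cdot|$ and the Lebesgue measure $\operatorname{vol}$. For $f\in C(A)$ and $k\ge0$, let $S_k(f)$ be the smallest set of the form $\{f\le h\}$ whose volume is at least $4^{-k}$. Then $S_0(f)=A$, the sets $S_k(f)$ decrease, and $\max_{S_k(f)}f\to\min f$. Progress is also measured by the volume of sublevel sets in [**6**].

A *profile* is a nonincreasing sequence $r=(r_k)_{k\ge0}$ with

$$\min\{1,\,32\cdot4^{-k/d}\}\le r_k\le1. \tag{2.1}$$

Define

$$\mathcal F(r)=\{f\in C(A)\colon \operatorname{diam}S_k(f)\le r_k\text{ for all }k\},\qquad \kappa_k=4^k r_{k-1}^d\ \ (k\ge1).$$

Note that $\kappa_k\ge4$. We always have $\operatorname{diam}S_k(f)\ge4^{-k/d}$, so (2.1) only asks for a fixed amount of slack. Every continuous $f$ belongs to $\mathcal F(r)$ for the profile $r_k=\min\{1,32\operatorname{diam}S_k(f)\}$.

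An *algorithm* produces points $Z_1,Z_2,\ldots\in A$, where $Z_t$ is a measurable function of a random seed and of $f(Z_1),\ldots,f(Z_{t-1})$. Put

$$\tau_k(f)=\inf\{t\colon Z_t\in S_k(f)\}.$$

*Deadlines* are a finite or infinite nonincreasing sequence $(t_k)$ of positive integers. The algorithm *meets* them if $\tau_k(f)\le t_k$ for all $k$ in their range.

A *scheduled search* is given by a deterministic sequence of numbers $\sigma_t>0$. It starts at $X_1=0$ and follows

$$X_{t+1}=\begin{cases}X_t+\sigma_tY_t&\text{if }X_t+\sigma_tY_t\in A\text{ and }f(X_t+\sigma_tY_t)<f(X_t),\\ X_t&\text{otherwise,}\end{cases} \tag{2.2}$$

where the $Y_t$ are independent and uniform on $[-1,1]^d$. This is an instance of (1.1) with state space $A$. It is an algorithm which makes at most one evaluation per step, and $\tau_k(f)$ is the first time at which $X_t\in S_k(f)$.

For a profile $r$, deadlines $(t_k)$ and $\delta>0$, consider the condition

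**(A)** *there are numbers $N_k\ge0$ such that*
$$\sum_{j\le k}N_j\le t_k\ \text{ for every }k,\qquad \sum_k e^{-N_k/\kappa_k}\le\delta.$$

**Theorem 1.** *Let $r$ be a profile, let $(t_k)$ be deadlines and let $0<\delta\le1/2$.*

1. *If some algorithm meets $(t_k)$ with probability at least $1-\delta$ on every $f\in\mathcal F(r)\cap C^\infty$, then* **(A)** *holds for the deadlines $(2^{3d+11}t_k)$.*
2. *If* **(A)** *holds for $(t_k)$, then some scheduled search meets $(2^{d+1}t_k)$ with probability at least $1-\delta$ on every $f\in\mathcal F(r)$.*

Thus any deadlines which an algorithm can guarantee on $\mathcal F(r)$ are guaranteed by a scheduled search after multiplication by $2^{4d+12}$. For a single deadline the condition can be solved.

**Corollary 1.** *Let $r$ be a profile, $0<\delta\le1/2$ and $K=\kappa_1+\cdots+\kappa_n$. The least $t$ for which some algorithm satisfies $P(\tau_n(f)\le t)\ge1-\delta$ for all $f\in\mathcal F(r)$ equals*

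$$\sum_{k=1}^n\kappa_k\ln\frac K{\delta\kappa_k},$$

*up to factors depending only on $d$. A scheduled search attains this order.*

The sum is $K$ times the sum of $\ln(1/\delta)$ and the Shannon entropy of $(\kappa_k/K)_{k\le n}$.

For convergence with probability one there is a dichotomy.

**Theorem 2.** *Let $r$ be a profile with $r_k\to0$ and let $(t_k)_{k\ge1}$ be deadlines. Consider the condition*

**(B)** *there are numbers $N_k\ge0$ with $\sum_{j\le k}N_j=O(t_k)$ and $\sum_ke^{-N_k/\kappa_k}<\infty$.*

*If* **(B)** *holds, then some scheduled search satisfies $\sup_k\tau_k(f)/t_k<\infty$ a.s. for every $f\in\mathcal F(r)$. If* **(B)** *fails, then for every algorithm there is $f\in\mathcal F(r)\cap C^\infty$ with $\sup_k\tau_k(f)/t_k=\infty$ a.s.*

For example, let $r_k=\min\{1,32\cdot4^{-\alpha k/d}\}$. If $0<\alpha<1$, then **(B)** holds for deadlines of order $4^{(1-\alpha)k}\ln k$. If $\alpha=1$, it holds for deadlines of order $k\ln k$. In both cases it fails for deadlines of smaller order.

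Call $f\in C(A)$ *nondegenerate* if $\operatorname{diam}S_k(f)=O(4^{-k/d})$. This is a condition on volumes, and it does not refer to the Hessian. A nondegenerate function has a unique minimizer $x^\star$.

**Theorem 3.**

1. *There is a scheduled search, depending only on $d$, such that $f(X_t)\to\min f$ a.s. for every $f\in C(A)$, and such that for every nondegenerate $f$ there is $c>0$ for which, a.s.,*
$$|X_t-x^\star|\le e^{-ct/\ln t}\quad\text{for all large }t.$$
2. *There is $C=C(d)$ such that for every algorithm there is a nondegenerate $f\in C^\infty$ for which, a.s.,*
$$\min_{s\le t}|Z_s-x^\star|\ge e^{-Ct/\ln t}\quad\text{for all large }t.$$

The schedule in Theorem 1 depends on the profile, so one might expect adaptation to pay when the profile is unknown. For guarantees of high confidence it does not.

**Theorem 4.** *There is $C=C(d)$ such that for every algorithm there is one scheduled search with the following property. Let $r$ be any profile, let $n,t\ge1$ and let $0<\delta\le1/(n+1)$. If the algorithm satisfies $P(\tau_n(f)\le t)\ge1-\delta$ for all $f\in\mathcal F(r)$, then the search satisfies $P(\tau_n(f)\le Ct)\ge1-\delta$ for all $f\in\mathcal F(r)$.*

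**Remark 1.** All the comparisons are between worst cases over a class, and our constants may grow exponentially with $d$. The functions in the lower bounds oscillate strongly. On smaller classes, such as those in [**7, 8**], adaptive methods are faster than the rate in Theorem 3.

## 3. A random function with hidden branches

Cubes are closed and parallel to the axes, and $\lambda Q$ denotes the cube concentric with $Q$ whose side is $\lambda$ times as long.

Fix integers $0\le a\le n$ and $\bar t\ge1$, and a number $\varepsilon\in(0,1)$. Fix a nonincreasing sequence $(\ell_k)_{k\ge a}$ of integer powers of $2$ with

$$\ell_k\to0,\qquad \ell_k^d\ge4^{1-k}\ \text{ for }k>a, \tag{3.1}$$

and a cube $Q\subset A$ of side $\ell_a$. For $k>a$ put $\gamma_k=4^k\ell_{k-1}^d$, so that $\gamma_k\ge4$. Call $k$ a *drop* if $\ell_k<\ell_{k-1}$. Choose $b>n$ such that

$$(n+1)\,\bar t\,2^n(5\ell_b/\ell_n)^d\le\varepsilon. \tag{3.2}$$

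Divide $Q$ by a grid of mesh $2^{-s}\ell_b$, with $s$ to be chosen below. The interiors of the grid cubes are called *cells*.

**The tree.** Consider a tree with levels $a,\ldots,b$ and with root at level $a$. A node $u$ of level less than $n$ has two children, $u0$ and $u1$. A node $u$ of level $n,\ldots,b-1$ has the single child $u0$. The root carries the cube $Q$. We attach the following independent data to the nodes.

- Each node $w$ of level $k>a$ has a cube $Q_w$, chosen uniformly from the subdivision of its parent's cube into cubes of side $\ell_k$. Its datum is the position of $Q_w$ relative to the parent's cube.
- Each node $w$ of level $k>a$ has a set $D_w$, which includes each cell of $Q_w$ independently with probability $p_k=2\cdot4^{-k}\ell_k^{-d}\le1/2$. Its datum is the pattern of $D_w$ relative to $Q_w$.
- Each node $u$ of level less than $n$ has a fair coin $\beta_u\in\{0,1\}$.

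Let $\Gamma$ be the event that $\operatorname{vol}D_w\ge\frac43 4^{-k}$ for every $k>a$ and every node $w$ of level $k$. Since $E\operatorname{vol}D_w=2\cdot4^{-k}$, the law of large numbers lets us fix $s$ with $P(\Gamma)\ge1-\varepsilon$.

The edge from $u$ to $u0$ is always *open*. The edge from $u$ to $u1$ is open if and only if $\beta_u=1$. Write $w\to v$ if $v=w$ or if $v$ is reached from $w$ by descending along open edges. A node is *alive* if it is reached in this way from the root. For a node $w$ other than the root, put

$$H_w=\bigcup_{w\to v}D_v\ \cup\bigcup_{w\to v,\ v\text{ a leaf}}4Q_v.$$

Let $w_a,\ldots,w_b$ be the path from the root which takes the edge to $u1$ whenever that edge exists and is open, and the edge to $u0$ otherwise. The random set

$$J=\{k\colon a<k\le n,\ w_k=w_{k-1}0\}$$

is uniformly distributed over the subsets of $\{a+1,\ldots,n\}$.

**The function.** Order the nodes lexicographically, with every node preceding its descendants. Fix a strictly increasing map $\varphi$ from the nodes to $(0,1)$. Fix a smooth function $0\le\psi\le1$, compactly supported in the union of the cells, which equals $1$ on three quarters of each cell. Let $0\le\chi\le1$ be a translate of a fixed smooth function, with $\chi=1$ on $2Q_{w_b}$ and $\chi=0$ outside $4Q_{w_b}$. With the convention $\max\emptyset=0$, define

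$$g_0(x)=\psi(x)\max\{\varphi(v)\colon v\text{ alive},\ x\in D_v\},\qquad g=\chi+(1-\chi)g_0.$$

The function $g$ is smooth and has finitely many realizations. It satisfies $g_0\le g\le1$ and equals $1$ on $2Q_{w_b}$. It vanishes outside $2Q$, because $5\ell_b\le\ell_a$.

**Lemma 1.** *For $a<k\le b$ we have $\{g\ge\varphi(w_k)\}\subset H_{w_k}\subset4Q_{w_k}$. On $\Gamma$, the set $A\cap\{g\ge\varphi(w_k)\}$ has volume at least $4^{-k}$.*

*Proof.* By the choice of the path, every alive node $v$ with $\varphi(v)\ge\varphi(w_k)$ satisfies $w_k\to v$. Moreover, $g=g_0$ outside $4Q_{w_b}$, and $4Q_{w_b}\subset H_{w_k}$. This gives the first inclusion. The second holds because $Q_v\subset Q_w$ implies $4Q_v\subset4Q_w$. Finally, $g\ge\varphi(w_k)$ on three quarters of $D_{w_k}$. □

The next lemma says that a branch is hard to detect. At a drop, the points spent on its sibling give almost no help.

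**Lemma 2.** *Let $w$ be a node of level $k$, where $a<k\le n+1$, and let $u$ be its parent. Condition on the data of all nodes outside the subtree of $w$, and fix a list of at most $\bar t$ points. Let $\pi$ be the conditional probability that $H_w$ contains none of them.*

1. *If at most $M$ of the points lie in the interior of $Q_u$, then $\pi\ge e^{-8M/\gamma_k}-\varepsilon/(n+1)$.*
2. *If $w=u1$, $k$ is a drop, and at most $M$ of the points lie in $Q_u\setminus Q_{u0}$, then $\pi\ge\frac12e^{-16M/\gamma_k}-\varepsilon/(n+1)$.*

*Proof.* If $v$ is a node of level $j$ in the subtree of $w$, then $Q_v$ is uniform over the subdivision of $Q_u$ into cubes of side $\ell_j$. Hence, for a leaf $v$, a given point lies in $4Q_v$ with probability at most $(5\ell_b/\ell_n)^d$. By (3.2), the probability that this happens for some listed point and some leaf of the subtree is at most $\varepsilon/(n+1)$.

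Let $n_v$ be the number of listed points in the interior of $Q_v$. Put $W=\sum_vp_{\operatorname{level}(v)}n_v$, where $v$ runs over the whole subtree of $w$. We have $1-p\ge e^{-2p}$ for $0\le p\le1/2$. So, given the cubes, all the sets $D_v$ of the subtree miss the list with probability at least $e^{-2W}$.

In case 1,

$$EW\le\sum_{j=k}^b2^{j-k}\,p_j\,M\frac{\ell_j^d}{\ell_{k-1}^d}\le\frac{4M}{\gamma_k},$$

and Jensen's inequality gives the claim.

In case 2, the event $Q_{u1}\ne Q_{u0}$ has probability at least $1/2$. On this event only the points of $Q_u\setminus Q_{u0}$ contribute to $W$. The mean of $W$ conditioned on this event is therefore at most $8M/\gamma_k$, and we apply Jensen's inequality again. □

## 4. From an arbitrary algorithm to a schedule

Write $A^\star(f)$ for the set of global minimizers of $f$. We call $h\in C(A)$ a *refinement* of $f\in C(A)$ if $h\le f$ and $h=f$ outside $A^\star(f)$. In that case $A^\star(h)\subset A^\star(f)$, so the relation is transitive.

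**Lemma 3.** *If $h$ is a refinement of $f$, then $S_k(h)\subset S_k(f)$ for all $k$. For every algorithm and every seed, the points chosen on $h$ and on $f$ coincide up to and including the first visit to $A^\star(f)$. In particular, $\tau_k(h)\ge\tau_k(f)$.*

*Proof.* For $c\ge\min f$ we have $\{h\le c\}=\{f\le c\}$, which gives the inclusion. The two runs receive the same values until they visit $A^\star(f)$, and $A^\star(f)\subset S_k(f)$. □

For the rest of this section, $r$ is a profile with $r_k\to0$. Put $\ell_k=1$ if $r_k=1$. Otherwise, let $\ell_k$ be the power of $2$ in $(r_k/8,r_k/4]$. By (2.1), this sequence satisfies (3.1) with $a=0$. Furthermore,

$$\gamma_k\le\kappa_k\le8^d\gamma_k,\qquad \operatorname{diam}(A\cap4Q')\le r_k\ \text{ for each cube }Q'\text{ of side at most }\ell_k. \tag{4.1}$$

A triple $(f,a,Q)$ is *prepared* if

- $f\in C(A)$ and $\operatorname{diam}S_k(f)\le r_k$ for $k\le a$;
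- $Q\subset A$ is a cube of side $\ell_a$ with $A\cap2Q\subset A^\star(f)$.

A prepared triple $(f',b,Q')$ is its *successor* if $b>a$, $Q'\subset Q$, $f'$ is a refinement of $f$, and $f-f'$ is smooth with $C^a$ norm at most $2^{-a}$. We also call the function $f'$ a successor. The triple $(0,0,A)$ is prepared.

Given a prepared triple, carry out the construction of Section 3 in $Q$. Fix $\eta>0$ such that $\|\eta g\|_{C^a}\le2^{-a}$ for every realization of $g$, and put

$$f'=f-\eta g. \tag{4.2}$$

This is a refinement of $f$, and $A\cap\{g\ge\varphi(w_k)\}$ is one of its sublevel sets. By Lemma 1, on $\Gamma$ we have

$$S_k(f')\subset H_{w_k}\subset4Q_{w_k}\qquad(a<k\le b). \tag{4.3}$$

Together with Lemma 3 and (4.1), this shows that $(f',b,Q_{w_b})$ is a successor on $\Gamma$. In particular, successors always exist.

**Lemma 4.** *Let $(f_i,a_i,Q_i)$, $i\ge1$, be prepared triples, each a successor of the previous one. Then $f_i$ converges to a function $f_\infty\in\mathcal F(r)$ which is a refinement of every $f_i$. The difference $f_\infty-f_1$ is smooth, and the unique minimizer of $f_\infty$ lies in every $Q_i$.*

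*Proof.* Since $a_i$ is strictly increasing, the series $\sum_i(f_{i+1}-f_i)$ converges in every $C^m$ norm. The limit refines each $f_i$, so it belongs to $\mathcal F(r)$ by Lemma 3. It has only one minimizer, as $r_k\to0$. The common point of the cubes $Q_i$ minimizes every $f_i$, and hence minimizes $f_\infty$. □

The following inequality is the core of the paper.

**Proposition 1.** *Let $(f,a,Q)$ be prepared and let $f'$ be given by (4.2), with $n>a$. Fix deadlines $t_{a+1}\le\cdots\le t_n\le\bar t$ and an algorithm whose seed is independent of the tree. Then there are an event $G$ and random variables $M_k\ge0$, $a<k\le n$, with the following properties.*

1. *If $\Gamma$ occurs and the algorithm meets the deadlines on $f'$, then $G$ occurs.*
2. *If $k$ is not a drop, then $M_k=t_k$. For every $k$, the sum of $M_j$ over the drops $j\le k$ is at most $t_k$.*
3. *We have*
$$E\Big[\mathbf 1_G\sum_{k\in J}e^{-16M_k/\gamma_k}\Big]\le2P(G^c)+2\varepsilon. \tag{4.4}$$

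*Proof.* Let $Z_1,Z_2,\ldots$ be the run of the algorithm on the auxiliary function $f-\eta g_0$. Let $\theta_k$ be the time of its first visit to $H_{w_k}$. Put

$$G_k=\{\theta_j\le t_j\text{ for all }a<j\le k\},\qquad G=G_n,$$

so that $G_a$ is the sure event. This run and the run on $f'$ coincide up to and including the first visit to $4Q_{w_b}$, and that cube is contained in every $H_{w_k}$. By (4.3), $\theta_k\le\tau_k(f')$ on $\Gamma$. This proves property 1.

If $k$ is a drop, let $M_k$ be the number of $s\le t_k$ with $Z_s\in Q_{w_{k-1}}\setminus Q_{w_k}$. Otherwise put $M_k=t_k$. These differences of cubes are disjoint, which gives property 2.

Fix $k$ with $a<k\le n$ and a node $u$ of level $k-1$. Consider the event

$$E_u=\{w_k=u0\}\cap G\cap\{Z_1,\ldots,Z_{t_k}\notin H_{u1}\}.$$

On $\{w_k=u0\}$ the edge to $u1$ is closed. There, the run, the event $G$ and the number $M_k$ are determined by the seed and the data outside the subtree of $u1$. The event $\{w_k=u0\}$ is itself determined by these data. Lemma 2 gives

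$$\sum_uP(E_u)\ge\frac12E\big[\mathbf 1_G\mathbf 1_{\{k\in J\}}e^{-16M_k/\gamma_k}\big]-\frac\varepsilon{n+1}. \tag{4.5}$$

Now reverse the coin $\beta_u$ and keep everything else. This map preserves probability. Apply it to an outcome in $E_u$.

- The function $g_0$ changes only on $H_{u1}$, so $Z_1,\ldots,Z_{t_k}$ do not change.
- The nodes $w_a,\ldots,w_{k-1}$ do not change, and the sets $H_{w_j}$, $a<j<k$, can only grow. Since $t_j\le t_k$, the event $G_{k-1}$ still occurs.
- The node $w_k$ becomes $u1$, while the set $H_{u1}$ does not change. Hence $\theta_k>t_k$.

So the image of $E_u$ lies in $\{w_{k-1}=u\}\cap(G_{k-1}\setminus G_k)$, and therefore

$$\sum_uP(E_u)\le P(G_{k-1}\setminus G_k).$$

The events $G_{k-1}\setminus G_k$ form a partition of $G^c$. Summing (4.5) over $k$ proves (4.4). □

**Proposition 2.** *Let $(f,a,Q)$ be prepared, let $n>a$ and let $0<\delta\le2^{-7}$. Suppose that an algorithm meets the deadlines $t_{a+1},\ldots,t_n$ with probability at least $1-\delta$ on every successor. Then there are $N_{a+1},\ldots,N_n\ge0$ with*

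$$\sum_{a<j\le k}N_j\le2^{3d+8}t_k\quad(a<k\le n),\qquad \sum_{a<k\le n}e^{-N_k/\kappa_k}\le2^7\delta.$$

*Proof.* At the cost of a factor $2$, we may assume that the deadlines are powers of $2$. Apply Proposition 1 with $\bar t=t_n$ and $\varepsilon=\delta$. Then $P(G^c)\le2\delta$, so the right-hand side of (4.4) is at most $6\delta$. By Markov's inequality, the event

$$\Big\{\sum_{k\in J}e^{-16M_k/\gamma_k}\le24\delta\Big\}$$

has probability at least $3/4-2\delta>1/2$. Since $J$ is uniform, this event contains two outcomes whose sets $J$ are complementary. Let $\bar M_k$ be the larger of the two values of $M_k$, and put $q_k=e^{-16\bar M_k/\gamma_k}$. Then

$$\sum_{a<k\le n}q_k\le48\delta<\tfrac12.$$

Call $k$ *essential* if $k$ is a drop, or $k=n$, or $t_{k+1}>t_k$. The drops $j\le k$ contribute at most $2t_k$ to $\sum_j\bar M_j$. For the other essential $j\le k$, the numbers $\bar M_j=t_j$ are distinct powers of $2$. Hence

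$$\sum_{j\le k,\ j\text{ essential}}\bar M_j\le4t_k. \tag{4.6}$$

For each $k$, let $k'=k+i$ be the first essential index with $i\ge0$. Then $t_{k'}=t_k$ and $\gamma_{k'}=4^i\gamma_k$. Define

$$N_k=16\cdot8^d\,2^{-i}\bar M_{k'}.$$

By (4.6), $\sum_{j\le k}N_j\le32\cdot8^d\cdot4t_{k'}=2^{3d+7}t_k$. By (4.1), $e^{-N_k/\kappa_k}\le q_{k'}^{2^i}$. Since $\sum_{i\ge0}q^{2^i}\le2q$ for $0\le q\le1/2$, we obtain $\sum_ke^{-N_k/\kappa_k}\le96\delta$. □

## 5. Proofs of Theorems 1–4

All the upper bounds come from one estimate.

**Lemma 5.** *Suppose that a scheduled search is in $S_j(f)$ and then makes $N$ steps of size $\sigma\ge\operatorname{diam}S_j(f)$. For $k>j$, the conditional probability that it ends outside $S_k(f)$ is at most $\exp(-N4^{-k}(2\sigma)^{-d})$.*

*Proof.* The search never leaves a sublevel set. So each trial point is uniform on a cube of volume $(2\sigma)^d$ which contains $S_k(f)$. □

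We will also use *repetition*. If an algorithm meets $(t_k)$ on $f$ with probability at least $1-\delta$, then $L$ independent copies of it, run in turn, meet $(Lt_k)$ with probability at least $1-\delta^L$.

*Proof of Theorem 1.* For part 1, suppose first that there are $n<\infty$ deadlines. For $k>n$, replace $r_k$ by the left-hand side of (2.1). This can only shrink the class, it preserves $\kappa_1,\ldots,\kappa_n$, and it makes $r_k\to0$.

By Lemma 4, every successor of $(0,0,A)$ has a refinement in $\mathcal F(r)\cap C^\infty$. By Lemma 3, the algorithm therefore meets the deadlines on every successor with probability at least $1-\delta$. Eight copies of it meet $(8t_k)$ with failure probability at most $\delta^8\le2^{-7}\delta$. Proposition 2 now gives **(A)** for $(2^{3d+11}t_k)$.

If there are infinitely many deadlines, apply this for every $n$. For fixed $k$, the resulting numbers $N_k$ are bounded in $n$. A diagonal subsequence and Fatou's lemma give **(A)**.

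For part 2, make $\lceil2^dN_k\rceil$ steps of size $r_{k-1}$, for $k=1,2,\ldots$ in turn. If the deadlines are finite in number, continue arbitrarily afterwards. By Lemma 5, the probability that for some $k$ the $k$-th block ends outside $S_k(f)$ is at most $\sum_ke^{-N_k/\kappa_k}\le\delta$. Since $N_k\ge\kappa_k\ln2>2$, that block ends by time

$$1+\sum_{j\le k}\lceil2^dN_j\rceil\le2^{d+1}t_k.\qquad\square$$

*Proof of Corollary 1.* Apply Theorem 1 with $t_1=\cdots=t_n$. With $q_k=e^{-N_k/\kappa_k}$, we have to minimize $\sum_k\kappa_k\ln(1/q_k)$ subject to $\sum_kq_k\le\delta$. By Gibbs' inequality, the minimum is attained at $q_k=\delta\kappa_k/K$. □

*Proof of Theorem 2.* Assume **(B)**. Let block $k$ consist of $\lfloor2^dN_k\rfloor+1$ steps of size $r_{k-1}$, and let $P_k$ be the total length of the first $k$ blocks. Since $N_k\to\infty$, we have $P_k=O(t_k)$. The schedule consists of epochs $m=0,1,\ldots$, and epoch $m$ performs the first $2^m$ steps of the sequence of blocks.

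Let $f\in\mathcal F(r)$ and $\varepsilon>0$. Choose $j$ with $\sum_{k>j}e^{-N_k/\kappa_k}\le\varepsilon$. By Lemma 5, every epoch with $2^m\ge P_j$ ends in $S_j(f)$ with conditional probability bounded away from zero. Hence a.s. there is a first epoch $m_0$ which starts in $S_j(f)$.

For each $k>j$, consider the first complete performance of block $k$ from epoch $m_0$ on. These performances occur in the order of $k$. By Lemma 5, with probability at least $1-\varepsilon$ each of them ends in its set $S_k(f)$. In that case

$$\tau_k(f)\le\max\{2^{m_0+1},4P_k\}\quad\text{for all }k.$$

As $\varepsilon$ is arbitrary, the first assertion follows.

Now assume that **(B)** fails, and fix an algorithm. We claim that for every $m\ge2$, every prepared triple $(f,a,Q)$ has a successor $f'$ with

$$P\big(\tau_k(f')\le mt_k\text{ for all }k\big)<1/m. \tag{5.1}$$

If not, then by repetition some algorithm meets $(Lmt_k)$, for a fixed $L$, with probability at least $1-2^{-7}$ on every successor. Apply Proposition 2 for each $n>a$, pass to a diagonal limit, and put $N_k=0$ for $k\le a$. This gives **(B)**, a contradiction.

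Starting from $(0,0,A)$, choose successors satisfying (5.1) for $m=2,3,\ldots$ in turn. By Lemmas 3 and 4, the limit $f_\infty\in\mathcal F(r)\cap C^\infty$ satisfies (5.1) for every $m$. The events in (5.1) increase with $m$, so for $f_\infty$ they all have probability zero. □

*Proof of Theorem 3.* For part 1, let epoch $m\ge1$ consist of sweeps $i=1,\ldots,m$. Sweep $i$ performs, for $k=1,2,\ldots$, a block of $m2^{(i+1)d+2}$ steps of size $2^i4^{-(k-1)/d}$, and is stopped after $2^{m-i}$ steps. Thus epoch $m$ has fewer than $2^m$ steps. The step size $2$ occurs infinitely often. Hence, for every continuous $f$, each $S_k(f)$ is reached a.s., and $f(X_t)\to\min f$.

If $f$ is nondegenerate, fix $i\ge1$ with $\operatorname{diam}S_k(f)\le2^i4^{-k/d}$ for all $k$. By Lemma 5, a complete block $k$ of sweep $i$ in epoch $m$, started in $S_{k-1}(f)$, ends outside $S_k(f)$ with probability at most $e^{-m}$. There are at most $2^m$ such blocks, and $\sum_m2^me^{-m}<\infty$. By the Borel–Cantelli lemma, a.s. every sufficiently late epoch $m$ ends in $S_k(f)$ with

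$$k=\big\lfloor2^{m-i-(i+1)d-2}/m\big\rfloor.$$

This set contains $x^\star$, and the epoch ends by time $2^{m+1}$. The rate follows.

For part 2, take $r_k=\min\{1,32\cdot4^{-k/d}\}$. All constants below depend only on $d$. The side $\ell_k$ is of order $4^{-k/d}$, and any $d$ consecutive large indices include a drop. Let $(f,a,Q)$ be prepared, with $f$ smooth and $a$ large. Put

$$n=2a,\quad b=4a,\quad m=\lfloor a/(4d)\rfloor,\quad \bar t=\lfloor(m\ln m)/8\rfloor,\quad\varepsilon=1/a.$$

Then (3.2) holds. Apply Proposition 1 with all deadlines equal to $\bar t$.

By Chebyshev's inequality, $J$ contains at least $m$ drops, except with probability $O(1/a)$. When it does, convexity, property 2 and $\gamma_k\ge4$ give

$$\sum_{k\in J}e^{-16M_k/\gamma_k}\ge me^{-4\bar t/m}\ge\sqrt m.$$

By (4.4), $P(G)=O(a^{-1/2})$. By property 1, there is a successor $(f',4a,Q')$ with

$$P(\tau_n(f')\le\bar t)=O(a^{-1/2}).$$

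Iterate this choice, so that $a_{i+1}=4a_i$, and let $f_\infty$ be the limit. It is smooth and nondegenerate, and its minimizer $x^\star$ lies in each of the cubes $Q'$.

If $\tau_n(f')>\bar t$, then by Lemma 3 the first $\bar t$ points of the run on $f_\infty$ avoid $2Q'$. Their distance from $x^\star$ is then at least $\ell_{4a}/2\ge e^{-C_1a}$. Since $\sum_ia_i^{-1/2}<\infty$, a.s. this happens at all large stages $i$. Given a large $t$, take the first stage with $\bar t_i\ge t$. As $\bar t_i$ is of order $a_i\ln a_i$ and $a_{i}=4a_{i-1}$, we have $a_i=O(t/\ln t)$. This proves the bound. □

*Proof of Theorem 4.* Run the algorithm on $f_0(x)=|x|$. Put $R_0=A$ and $R_i=(2^{-i-1},2^{-i})^d$ for $i\ge1$. Let $\mu_i(t)$ be the expected number of the first $t$ points of this run which lie in $R_i$. Then

$$\sum_{i\ge0}\mu_i(t)\le2t. \tag{5.2}$$

The schedule consists of epochs $m=0,1,\ldots$. Epoch $m$ makes $\lfloor32^{d+1}\mu_i(2^m)\rfloor$ steps of size $8\cdot2^{-i}$, for $i=0,1,\ldots$ in turn. It has at most $32^{d+1}2^{m+1}$ steps, and it depends only on the algorithm.

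Let $r,n,t,\delta$ satisfy the hypothesis. Define $\ell_k$ and $\gamma_k$ from $r$ as in Section 4. We claim that

$$\mu_i(t)\ge2^{-d-3}\gamma_k\ln(1/\delta)\qquad\text{if }1\le k\le n\text{ and }\ell_{k-1}=2^{-i}. \tag{5.3}$$

To prove this we may assume that $r_j\to0$, as in the proof of Theorem 1. Let $Q$ be the closure of $R_i$, and let $\ell$ be its side. The sequence $\min\{\ell_j,\ell\}$, $j\ge k-1$, satisfies (3.1). This is clear if $i=0$. If $i>0$, then (2.1) gives $\ell=\ell_{k-1}/2>2\cdot4^{-(k-1)/d}$, which suffices.

Carry out the construction of Section 3 in $Q$ with this sequence, with $\bar t=t$, and without branching. That is, both parameters $a$ and $n$ of that section equal $k-1$. Fix $\Lambda>1/\min\varphi$ and put

$$f'=\min\{f_0,\,1-\Lambda g\}.$$

On $\Gamma$, Lemma 1 gives $S_j(f')\subset H_{w_j}\subset4Q_{w_j}$ for $k\le j\le b$. For $j<k$ we have

$$S_j(f')\subset[0,4^{-j/d}]^d\cup(A\cap2Q)\subset[0,r_j]^d.$$

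Hence $(f',b,Q_{w_b})$ is prepared. By Lemmas 3 and 4, the algorithm satisfies $P(\tau_k(f')>t)\le\delta$ for each realization in $\Gamma$.

On the other hand, $f'=f_0$ outside $H_{w_k}$. If $\Gamma$ occurs and the first $t$ points of the run on $f_0$ avoid $H_{w_k}$, then $\tau_k(f')>t$. Lemma 2 and Jensen's inequality therefore give

$$\delta+2\varepsilon\ge\exp\big(-8\mu_i(t)/(4^k\ell^d)\big).$$

Let $\varepsilon\to0$ and use $4^k\ell^d\ge2^{-d}\gamma_k$. This proves (5.3).

Now let $f\in\mathcal F(r)$, and consider the first epoch with $2^m\ge t$. It ends by time $C(d)t$. Split $\{1,\ldots,n\}$ into maximal intervals on which $\ell_{k-1}$ is constant. Consider such an interval $\{j,\ldots,k\}$, with value $2^{-i}$. By (5.3), the epoch makes at least $2\cdot16^d\gamma_k\ln(1/\delta)$ steps of size $8\cdot2^{-i}\ge r_{j-1}$. By Lemma 5, these steps lead from $S_{j-1}(f)$ to $S_k(f)$, except with probability at most $\delta^2$. The intervals are treated in increasing order, so the epoch ends outside $S_n(f)$ with probability at most $n\delta^2\le\delta$. □

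**Remark 2.** The search in Theorem 4 has to depend on the algorithm, because no algorithm is optimal up to a constant for all profiles at once.

To see this, let $r_k=\min\{1,L4^{-k/d}\}$ with $L\ge32$, and let $\delta=1/(n+1)$. By Corollary 1, the complexity is $O(L^dn\ln(n+1))$. Suppose that one algorithm attained the bound $C'L^dn\ln(n+1)$ for all $L$ and $n$. Fix a large $t$ and an integer $i$ with $\ln^2t\le i\le\sqrt t$. Put $n=di$, and choose the integer $k$ so that $L=2^{2-i}4^{(k-1)/d}$ satisfies

$$t/4<C'L^dn\ln(n+1)\le t.$$

Then $L\ge32$, $1\le k\le n$ and $\ell_{k-1}=2^{-i}$. So (5.3) gives $\mu_i(t)\ge ct/i$, with $c>0$ independent of $i$ and $t$. Summing over $i$ contradicts (5.2).
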